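# The Price of Locality in Semi-Parametric Contextual Bandits on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for social networks are often local: they update only the user being served and read only the states of that user's neighbors. We determine what this restriction costs in the semi-parametric model of Choi, Kim, Paik and Paik, where baseline rewards change arbitrarily and each user's parameter is close to the average over its neighbors. Suppose that $n$ users with $d$-dimensional parameters arrive at steady rates, each at least once in every window of $W$ rounds. We construct a local algorithm whose regret on every connected graph is, up to logarithmic factors, at most the centralized minimax regret plus $d\sqrt{nW}$. The additive term involves neither the horizon, the diameter nor the spectral gap. Under uniform arrivals it is $\tilde O(d)$ per user. The bound is optimal on every sparse graph when $W\ge 4d^2n$, whereas the existing local algorithm has regret $\Omega(d\sqrt{nT})$ on these graphs. Average communication is $\tilde O(d^2)$ numbers per round.

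## 1 Introduction

A contextual multi-armed bandit (MAB) recommends one item per round and learns from the rewards how item features relate to a user's taste. In the semi-parametric version, the reward also contains a baseline that is common to all items and may change arbitrarily over time (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019).

When there are many users, a social network indicates whose tastes are related. Early algorithms estimated the parameters of all users jointly (Cesa-Bianchi et al., 2013; Vaswani et al., 2017). Yang et al. (2020) replaced the joint estimate by a local one. Choi et al. (2022) carried this design to the semi-parametric model with SemiGraphTS, which updates only the served user and reads only its neighbors.

How much of the network's value survives this restriction? The regret bound of SemiGraphTS grows as $\sqrt{nT}$, as it would for $n$ separate learners. There is reason to expect a real loss. The best estimate for one user may draw on very distant users, and information crosses only one edge at a time. Since users differ, their data cannot simply be averaged along the way.

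We show that almost all of the value survives. Up to logarithmic factors, the cost of locality over the entire horizon is at most the cost of ignoring the graph for a single window in which every user appears. Our contributions are the following.

- We construct a local algorithm, SemiRelay, with regret $\tilde O(\Phi+d\sqrt{nW})$ on every connected graph. Here $\Phi$ is an explicit function of the Laplacian spectrum that gives the centralized minimax rate. Contexts and baselines may be chosen adaptively.
- We prove lower bounds for both terms. They determine the minimax regret of local algorithms on every graph of bounded average degree when $W\ge4d^2n$. On these graphs, SemiGraphTS has no better worst-case rate than separate learners, even for identical users.
- We extend the comparison between local and centralized learning to smoothness assumptions given by arbitrary graph-local quadratic constraints, provided that the arrival rates are known.

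## 2 Model and problem setting

The $n\ge2$ users form the vertex set $V$ of a known connected simple graph $\mathcal G$. In round $t=1,\dots,T$ the learner is shown a user $j_t$ and contexts $b_1(t),\dots,b_N(t)\in\mathbb R^d$. It picks an arm $a(t)$ and receives
$$r(t)=\nu_{j_t}(t)+b_{a(t)}(t)^\top\mu_{j_t}+\eta(t).\tag{1}$$
We assume $|\nu_j(t)|\le1$ and $\|b_i(t)\|\le1$. The user, contexts and baseline may depend on $\mu$ and on the past, but are fixed before the learner randomizes in round $t$. Given everything up to and including $a(t)$, the noise $\eta(t)$ has mean zero and variance at most one. The regret is
$$R(T)=\sum_{t=1}^T\Big\{\max_i b_i(t)^\top\mu_{j_t}-b_{a(t)}(t)^\top\mu_{j_t}\Big\}.$$

Regard $\mu$ as an $n\times d$ matrix. Let $L$ be the random-walk Laplacian, so that $\Delta_j=(L\mu)_j$ is $\mu_j$ minus the average over the neighbors of $j$. For known tolerances $\epsilon_j>0$, we assume that $\mu$ belongs to
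$$\mathcal M=\{\mu:\ \|\mu_j\|\le1\text{ and }\|\Delta_j\|\le\epsilon_j\text{ for all }j\}.$$
The matrix $A=\operatorname{diag}(\epsilon)^{-1}L$ is self-adjoint in $\ell^2(\omega)$, where $\omega$ is the probability vector proportional to $\epsilon_j\deg(j)$. Write its eigenvalues as $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, put $\lambda_{n+1}=\infty$, and define
$$\Phi=\min_{1\le k\le n}\Big\{d\sqrt{kT}+\frac{T}{\lambda_{k+1}}\Big\}.\tag{2}$$

The horizon consists of $s$ *windows* of $W$ rounds, so $T=sW$. Arrivals are *steady* if there are fixed caps $m_j$ with $\sum_jm_j\le2W$ such that, in every window, user $j$ is served at least once and at most $m_j$ times. Subject to this, the arrivals are adversarial. The learner knows $W$ but not the caps.

An algorithm is *local* if every user has its own memory and, in round $t$, the algorithm reads only the memories of $j_t$ and its neighbors and writes only that of $j_t$. The clock and anything computed before play are available to all users. We write $R^*_{\rm loc}$ and $R^*_{\rm cen}$ for the minimax expected regrets, under steady arrivals, of local and of unrestricted algorithms.

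Let $\Lambda=\log(e\,d\,n\,T\,\epsilon_{\max}/\epsilon_{\min})$, and note that $\omega_j^{-1/2}\le e^\Lambda/T$ for all $j$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. We write $\|x\|_H^2=x^\top Hx$, and $H^+$ for the pseudo-inverse.

### 2.1 Related work

**Semi-parametric contextual MABs for a single user.** The works cited above remove the baseline by centering the context of the chosen arm, and we do the same. Krishnamurthy et al. (2018) obtained regret $\tilde O(d\sqrt T)$. Kim et al. (2025) obtained $\tilde O(\sqrt{dT\log N})$ for fixed arms.

**Graph-based bandits for multiple users.** Joint estimation was recently extended to kernel rewards by Wu and Amini (2026). Bounds that count small Laplacian eigenvalues appear in Valko et al. (2014), where the graph is on the arms. In the bound of Choi et al. (2022), the graph contributes a factor $\Psi_{j,T}$ that compares two Gram matrices $\Gamma_j$ and $B_j$. Their definitions give $\Gamma_j\preceq2B_j$, so this factor is at least $1/\sqrt2$.

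**Decentralized learning on networks.** For agents with one common linear parameter, Amani and Thrampoulidis (2021) and Amani et al. (2023) give additive terms that depend on the spectral gap. Dubey and Pentland (2020) allow different agents, with a multiplicative network factor. Barnea et al. (2025) obtain a diameter-free additive term for identical agents without contexts. Theirs is the closest result in spirit, and it bounds each agent's regret while we bound the total. In online convex optimization with neighbor-only communication, graph quantities such as the independence number multiply $\sqrt T$ (Cesa-Bianchi et al., 2020; Achddou et al., 2024).

## 3 Proposed Algorithm

Each user keeps its own centered least-squares estimator, but replaces its old observations by denoised versions. Data that are about $2^\ell$ windows old have had time to reach a leader about $2^\ell$ edges away, be fitted together with other users' data, and return. The older an observation is, the larger the region that has denoised it.

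**Centered statistics.** For a distribution $\pi$ on the current arms with full support, let
$$x_i=b_i(t)-\sum_{i'}\pi_{i'}b_{i'}(t),\qquad\Sigma=\sum_i\pi_ix_ix_i^\top .$$
Then $\operatorname{tr}\Sigma\le1$. We split the spectrum of $\Sigma$ into *bands* $q\in\{1,2,4,\dots,\bar d\}$, where $\bar d=2^{\lceil\log_2d\rceil}$. Band $q<\bar d$ holds the eigenvalues in $(1/(2q),1/q]$, and band $\bar d$ holds those in $(0,1/\bar d]$. Let $x_i^q$ be the projection of $x_i$ on the corresponding eigenspaces. Then
$$x_i=\sum_qx_i^q,\qquad\Sigma^q:=\sum_i\pi_ix_i^qx_i^{q\top}\preceq I/q,\qquad\operatorname{rank}\Sigma^q\le2q.\tag{3}$$
Treating the bands separately prevents approximation error from being multiplied by $\sqrt d$.

In round $t$ the learner selects a random distribution $\pi_t$, draws $a(t)\sim\pi_t$, and records $\Sigma_t^q=\Sigma^q(\pi_t)$ and $y_t^q=x_{a(t)}^q\,r(t)$. Let $\mathcal F_t$ contain everything up to and including the selection of $\pi_t$. Put $\xi_t^q=y_t^q-\Sigma_t^q\mu_{j_t}$. Since $\sum_i\pi_ix_i^q=0$ and the reward of any arm has second moment at most $5$,
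$$\mathbb E[\xi_t^q\mid\mathcal F_t]=0,\qquad\mathbb E[\xi_t^q\xi_t^{q\top}\mid\mathcal F_t]\preceq\mathbb E[y_t^qy_t^{q\top}\mid\mathcal F_t]\preceq5\Sigma_t^q.\tag{4}$$

**Local models.** Let $k$ attain the minimum in (2), and put $\Gamma=\Phi+d\sqrt{nW}$. A *local model of level* $\ell\ge0$ is a partition of $V$ into clusters $K$. Each cluster has a leader within distance $\lfloor2^{\ell-1}\rfloor$ of all its members, and a subspace $U_K\subseteq\mathbb R^K$. We require
$$\sum_K\dim U_K\lesssim\Lambda k+\Lambda^2n2^{-\ell}.\tag{5}$$
We also require that every $\mu\in\mathcal M$ has an approximation $\theta\in\mathbb R^{n\times d}$, whose columns restricted to each $K$ lie in $U_K$, with
$$\sum_{t=1}^T\|\mu_{j_t}-\theta_{j_t}\|^2\le\delta^2T\tag{6}$$
for all admissible arrivals. Here $\delta\le1$ and $\delta\lesssim\Lambda\Gamma/T$. Lemma 7 constructs these models.

**Parameter estimation step.** The $b$-th *block of level* $\ell$ consists of windows $(b-1)2^\ell+1,\dots,b2^\ell$. Band $q$ uses levels $0,\dots,\ell_q$, where
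$$\ell_q=\max\{0,\lfloor\log_2(sq/d)\rfloor\}.$$
When a block $\mathcal I$ ends, user $j$ reports to its leader of that level the sums $\Sigma^q_{j,\mathcal I}$ and $y^q_{j,\mathcal I}$ of its statistics over $\mathcal I$. The leader of $K$ computes
$$(\hat\mu^q_{j,\mathcal I})_{j\in K}=\operatorname*{argmin}_{\theta\in U_K^d}\ \sum_{t\le\max\mathcal I,\ j_t\in K}\Big(\|\theta_{j_t}\|^2_{\Sigma_t^q}-2y_t^{q\top}\theta_{j_t}\Big)+\frac1T\sum_{j\in K}\|\theta_j\|^2\tag{7}$$
and replies to each member with its estimate.

The $b$-th block of level $\ell$ is *ripe* from window $(b+1)2^\ell+1$ onward. In window $w$, the maximal ripe blocks of level at most $\ell_q$ partition windows $1,\dots,w-2$. Call an earlier round *recent* if it lies in window $w-1$ or $w$. For $j=j_t$ and a candidate distribution $\pi$, set
$$B^q=\frac IT+\sum_{\tau<t,\ j_\tau=j}\Sigma_\tau^q+\Sigma^q(\pi),\qquad z^q=\sum_{\mathcal I\text{ maximal ripe}}\Sigma^q_{j,\mathcal I}\,\hat\mu^q_{j,\mathcal I}+\sum_{\tau\text{ recent},\ j_\tau=j}y_\tau^q.\tag{8}$$
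The estimate in band $q$ is $(B^q)^{-1}z^q$. Including the current design in $B^q$ follows Vovk (2001) and Azoury and Warmuth (2001).

**Sampling step.** Let $\kappa_t$ count the visits of $j_t$ in the current window, including this one. With $v_1=\Lambda^2\Gamma/(dW)$ and $v_2=\Gamma/T$, define the scores
$$g_i(\pi)=\sum_q\Big\{x_i^{q\top}(B^q)^{-1}z^q+v_1\kappa_t\|x_i^q\|^2_{(B^q)^{-1}}+\frac{v_2}q\|x_i^q\|^2_{(\Sigma^q)^+}\Big\}.\tag{9}$$
The last term adapts the log-determinant exploration of Foster et al. (2020). Let $\mathcal P$ be the set of distributions with all $\pi_i\ge1/(NT)$. Lemma 10 finds $\pi^1,\dots,\pi^M\in\mathcal P$ such that
$$\frac1M\sum_{m=1}^M\langle\pi^*-\pi^m,\,g(\pi^m)\rangle\le\frac1T\qquad\text{for all }\pi^*\in\mathcal P.\tag{10}$$

> **Algorithm 1 (SemiRelay).** Before play, build the local models and fix a shortest path from each user to each of its leaders. In round $t$, with $j=j_t$:
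>
> 1. Copy from the neighbors the reports and replies due to reach $j$ in this window.
> 2. If $j$ leads a cluster and has just obtained all reports for a block, solve (7).
> 3. Form the vectors $z^q$ and compute a list satisfying (10).
> 4. Draw $\pi_t$ uniformly from the list, and play $a(t)\sim\pi_t$.
> 5. Add $\Sigma_t^q$ and $y_t^q$ to the running sums of user $j$.

**Locality and cost.** Every user is served in every window, so reports and replies can advance one edge per window on a fixed timetable. A round trip at level $\ell$ takes at most $2^\ell$ windows. Each reply therefore arrives before its block is ripe, and the algorithm is local.

For each band and level, there are at most $s2^{-\ell}$ complete blocks, each causing $n$ round trips of at most $2^\ell$ edges. This gives at most $sn\le T$ transmissions of $O(d^2)$ numbers. Communication thus averages $O(d^2\Lambda^2)$ numbers per round.

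Only a bounded number of block summaries per user, band and level are needed at any time, because leaders' totals and ripe top-level blocks are kept as running sums. Data-dependent storage thus averages $O(d^2\Lambda^2)$ numbers per user. With exact linear algebra, the expected running time is polynomial in $n,d,N,T$.

## 4 Regret Analysis

**Theorem 1.** *On every connected graph, for every $\mu\in\mathcal M$ and every environment with steady arrivals, SemiRelay satisfies*
$$\mathbb E R(T)\lesssim\Lambda^4\Big(\min_{1\le k\le n}\Big\{d\sqrt{kT}+\frac T{\lambda_{k+1}}\Big\}+d\sqrt{nW}\Big).$$

For the lower bounds, let $\alpha$ be the independence number of $\mathcal G$. Call a local algorithm *non-relaying* if it leaves the memory unchanged in rounds whose contexts are all zero. SemiGraphTS is non-relaying for every choice of its tuning parameters.

**Theorem 2.** *Let $W\ge4n$ and $N\ge2^d$. The following bounds hold even with zero baselines, standard Gaussian noise, and arrivals and contexts fixed in advance. Parts (b)–(e) hold with identical users.*

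*(a)* $R^*_{\rm cen}\gtrsim\Lambda^{-3/2}\min\{T,\Phi\}$.

*(b)* $R^*_{\rm loc}\gtrsim\min\{W,d\sqrt{\alpha W}\}$.

*(c) On the cycle,* $R^*_{\rm loc}\gtrsim\min\{T,d\sqrt{nW}\}$.

*(d) Every non-relaying algorithm has worst-case expected regret* $\gtrsim\min\{T,d\sqrt{\alpha T}\}$.

*(e) Suppose that the caps $m_j$ are dropped, while every user still appears in every window. On a cycle with $n\ge16s^2$, every local algorithm then has worst-case expected regret* $\gtrsim\min\{T,d\sqrt{nT}\}$.

Parts (d) and (e) show that Theorem 1 needs both relaying and a restriction on bursts of traffic. Since $R(T)\le2T$, and a graph of average degree $\bar g$ has $\alpha\ge n/(\bar g+1)$, the two theorems give the price of locality.

**Corollary 3.** *Let $W\ge4n$ and $N\ge2^d$. On every connected graph,*
$$R^*_{\rm loc}\lesssim\Lambda^6\big(R^*_{\rm cen}+d\sqrt{nW}\big).$$
*If the average degree is bounded and $W\ge d^2n$, or if the graph is a cycle and $T\ge d\sqrt{nW}$, then*
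$$R^*_{\rm loc}=\tilde\Theta\big(R^*_{\rm cen}+d\sqrt{nW}\big).$$

The same price applies to other smoothness assumptions.

**Theorem 4.** *Let $Q_1,\dots,Q_J$ be positive semi-definite $n\times n$ matrices whose entries vanish for pairs of users at distance greater than two. Suppose that they include every $e_je_j^\top$, and that*
$$\mathcal M'=\{\mu:\operatorname{tr}(\mu^\top Q_i\mu)\le1\text{ for all }i\}$$
*contains every $\mu$ with identical rows of norm at most one. Suppose that the environment announces its caps $m_j$ before play. Then Corollary 3 holds for $\mathcal M'$, with $\Lambda=\log(edJT)$.*

This covers bounds on $\|\mu_j-\mu_{j'}\|$ along edges, the Laplacian-energy assumption of Cesa-Bianchi et al. (2013), and their combinations with bounds on $\|\Delta_j\|$.

The proof of Theorem 1 rests on the following estimate. It bounds the error summed over all blocks of one level, however many there are.

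**Theorem 5.** *For every band $q$ and level $\ell$, summing over the complete blocks of level $\ell$,*
$$\beta_{q,\ell}:=\mathbb E\sum_{\mathcal I}\sum_{j\in V}\|\hat\mu^q_{j,\mathcal I}-\mu_j\|^2_{\Sigma^q_{j,\mathcal I}}\lesssim\Lambda^2dk+\Lambda^3dn2^{-\ell}+\frac{\delta^2T}q.\tag{11}$$

The additive term in Theorem 1 can now be explained. Cutting the graph at radius $r$ adds about $n/r$ vector parameters, and estimates made at that radius stay in use for about $r$ windows. Every scale therefore costs about $d\sqrt{(n/r)\,rW}=d\sqrt{nW}$.

We prove the two graph lemmas here and the theorems in the Supplementary Material. The first uses ball growing (Awerbuch, 1985; Linial and Saks, 1993).

**Lemma 6.** *Let $2^\ell\ge8\log_2n$. Then $V$ can be partitioned into clusters, grouped into at most $1+\log_2n$ phases. Each cluster $K$ has a leader, a domain $D\supseteq K$ and a shell $S$ disjoint from $D$, such that:*

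1. *all members of $K$ are within distance $2^{\ell-1}$ of the leader;*
2. *$D\cup S$ contains every vertex within distance two of $D$;*
3. *within a phase, the sets $D\cup S$ are disjoint and $\sum|S|\le32\,n2^{-\ell}\log_2n$.*

*Proof.* Put $r=\lfloor2^\ell/(4\log_2n)\rfloor\ge2$. A phase starts with the pool $Y$ of unclustered users. Pick $v\in Y$, and let $Y_i$ be the members of $Y$ within distance $2ri$ of $v$ in $\mathcal G$. The first $i\ge0$ with $|Y_{i+1}|\le2|Y_i|$ is at most $\log_2n$. Make $Y_i$ a cluster with leader $v$, remove $Y_{i+1}$ from the pool, and repeat until the pool is empty. Each phase clusters at least half of its pool, which bounds the number of phases. Property 1 holds because $2r\log_2n\le2^{\ell-1}$.

Clusters of one phase are more than $2r$ apart, so their $r$-neighborhoods are disjoint. For each $K$, choose $a\in\{1,\dots,r-1\}$ to minimize the size of
$$S=\{u:\operatorname{dist}(u,K)\in\{a,a+1\}\},$$
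and put $D=\{u:\operatorname{dist}(u,K)<a\}$. This gives property 2. A vertex lies in at most two of the candidate shells, so $\sum|S|\le2n/(r-1)$ over the phase. This gives property 3. ∎

The second lemma combines low-frequency modes of a domain with extensions of its boundary values, as in component mode synthesis (Craig and Bampton, 1968).

**Lemma 7.** *Local models exist at every level, with $\delta=\min\{1,\Lambda/\lambda_{k+1}+1/T\}$.*

*Proof.* If $k=n$ or $2^\ell<8\log_2n$, use singleton clusters and $\theta=\mu$. Otherwise apply Lemma 6. Write $A_D$ and $A_{DS}$ for submatrices of $A$. Let $E_D$ be the span of the eigenvectors of $A_D$ with eigenvalue below $\lambda_{k+1}$, and let $\Pi_D$ be its orthogonal projection in $\ell^2(\omega)$. The direct sum of the $A_D$ of one phase is a principal submatrix of $A$. By Cauchy interlacing, $\sum\dim E_D\le k$ over the phase.

Put $\tau=\Lambda/\lambda_{k+1}$ and $Z=\int_0^\tau e^{-xA_D}\,dx$. Let $U_K$ be the restriction to $K$ of $E_D+\operatorname{range}(ZA_{DS})$. Its dimension is at most $\dim E_D+|S|$, which proves (5).

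We have $I-e^{-\tau A_D}=ZA_D$ and $A_D\mu_D=(A\mu)_D-A_{DS}\mu_S$. Hence
$$\mu_D=\big[\Pi_De^{-\tau A_D}\mu_D-ZA_{DS}\mu_S\big]+Z(A\mu)_D+(I-\Pi_D)e^{-\tau A_D}\mu_D.$$
Define $\theta$ on $K$ by the bracket. The matrix $e^{-xA_D}$ is the transition matrix of a continuous-time random walk killed on leaving $D$, so it is nonnegative with row sums at most one. The rows of $A\mu$ have norm at most one, so the rows of the second term have norm at most $\tau$.

For a unit vector $u\in\mathbb R^d$, the function $\mu_Du$ has $\ell^2(\omega)$ norm at most one. The third term applied to $u$ therefore has $\ell^2(\omega)$ norm at most $e^{-\Lambda}$, and its entries are at most $1/T$ in absolute value. Thus $\|\mu_j-\theta_j\|\le\tau+1/T$ for every $j$. If this bound exceeds one, use $\theta=0$ instead. This proves (6). ∎

## 5 Examples

**Uniform arrivals.** Suppose that users are drawn independently and uniformly before play. Take $W$ to be a large constant times $n\log(nT)$, and $m_j=\lfloor2W/n\rfloor$. Chernoff's inequality shows that the arrivals are steady with probability at least $1-1/T$. Letting the algorithm play arbitrarily if a reply is late, we obtain $\mathbb ER(T)=\tilde O(\Phi+dn)$ on every connected graph. For identical users, a vanishing common tolerance gives $\tilde O(d\sqrt T+dn)$.

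**Spatial networks.** On a torus of fixed dimension $p$ with common tolerance $\epsilon$, we have $\lambda_{k+1}\asymp(k/n)^{2/p}/\epsilon$ for $1\le k<n$. Hence
$$\Phi\asymp d\sqrt T+d\sqrt{nT}\,\min\Big\{1,\Big(\frac{\epsilon^2T}{d^2n}\Big)^{p/(2p+8)}\Big\}.$$
For $T\ge d^2n$, SemiGraphTS has worst-case regret $\Omega(d\sqrt{nT})$ however small $\epsilon$ is. SemiRelay attains the rate $\Phi$ once $\Phi\ge d\sqrt{nW}$. This can happen long before any information could have crossed the torus.

## 6 Concluding Remarks

Under steady arrivals, neighbor-only communication suffices for the centralized minimax rate on every connected graph, apart from an additive term that is optimal on sparse graphs with long enough windows. Our guarantees concern expected total regret and assume known tolerances. We have not tested the algorithm numerically. Its communication and storage are small on average, but a leader may carry a large share. Whether the same regret is possible with $\tilde O(d^2)$ memory at every user remains open.

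# Supplementary Material

## A Auxiliary Lemmas

For $H\succ0$ and $G\succeq0$, applying $1-x\le-\log x$ to eigenvalues gives
$$\operatorname{tr}\{(H+G)^{-1}G\}\le\log\det(H+G)-\log\det H.\tag{12}$$
Our regularized Gram matrices lie between $I/T$ and $(T+1/T)I$. Their log-determinants therefore grow in total by at most $2\Lambda$ times their dimension.

**Lemma 8.** *Let $H_0\succ0$, $G_b\succeq0$ and $H_b=H_{b-1}+G_b$. For vectors $z_b$, put $u_0=0$ and $u_b=H_b^{-1}\sum_{a\le b}z_a$. Then*
$$\sum_b\Big(\|u_b\|^2_{G_b}+\|u_b-u_{b-1}\|^2_{H_{b-1}}\Big)\le2\sum_bz_b^\top u_b.$$
*In particular, if $z_b=G_be_b$, then $\sum_b\|u_b\|^2_{G_b}\le4\sum_b\|e_b\|^2_{G_b}$.*

*Proof.* Since $z_b=H_bu_b-H_{b-1}u_{b-1}$,
$$2z_b^\top u_b=\|u_b\|^2_{G_b}+\|u_b-u_{b-1}\|^2_{H_{b-1}}+\|u_b\|^2_{H_b}-\|u_{b-1}\|^2_{H_{b-1}}.$$
Sum over $b$. The second claim, a matrix form of Hardy's inequality, follows by Cauchy–Schwarz. ∎

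The next lemma is an expectation version of the self-normalized bound of Abbasi-Yadkori et al. (2011). In our applications all vectors are square integrable and the Gram matrices and their inverses are bounded.

**Lemma 9.** *Let $t$ range over a fixed interval $(t_0,t_1]$. Let $G_t\succeq0$ be $\mathcal F_t$-measurable. Let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_t]\preceq5G_t$. Put $G=\sum G_t$ and $\zeta=\sum\zeta_t$. For $\mathcal F_{t_0+1}$-measurable $H\succ0$ and $u_0$,*
$$\mathbb E\max_u\big\{2\zeta^\top u-\|u\|_G^2-\|u-u_0\|_H^2\big\}\le5\,\mathbb E\log\frac{\det(H+G)}{\det H}.$$

*Proof.* Let $\psi_t(u)$ be the objective with the sums stopped at $t$, so that $\max\psi_{t_0}=0$. Let $H_t=H+\sum_{\tau\le t}G_\tau$. The maximizer $\bar u_t$ of $\psi_{t-1}(u)-\|u\|^2_{G_t}$ is $\mathcal F_t$-measurable, and
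$$\psi_t(u)\le\max\psi_{t-1}-\|u-\bar u_t\|^2_{H_t}+2\zeta_t^\top u.$$
Hence $\max\psi_t-\max\psi_{t-1}\le2\zeta_t^\top\bar u_t+\|\zeta_t\|^2_{H_t^{-1}}$. The conditional mean of the right side is at most $5\operatorname{tr}(H_t^{-1}G_t)$. Apply (12) and sum. ∎

The scores (9) need not be continuous in $\pi$, so we use a randomized fixed point in the spirit of Foster and Hart (2021). It is found by online gradient ascent (Zinkevich, 2003).

**Lemma 10.** *A list satisfying (10) can be computed in expected polynomial time.*

*Proof.* On $\mathcal P$ we have $\|x_i^q\|\le2$, $(B^q)^{-1}\preceq TI$ and $\|x_i^q\|^2_{(\Sigma^q)^+}\le1/\pi_i\le NT$. Thus
$$\|g(\pi)\|\le g_{\max}:=\sqrt N\sum_q\big(2T\|z^q\|+4v_1T^2+v_2NT\big).$$
Start anywhere in $\mathcal P$. Let $\pi^{m+1}$ be the Euclidean projection on $\mathcal P$ of $\pi^m+\rho\,g(\pi^m)$, where $\rho=1/(Tg_{\max}^2)$. Then
$$2\rho\langle\pi^*-\pi^m,g(\pi^m)\rangle\le\|\pi^m-\pi^*\|^2-\|\pi^{m+1}-\pi^*\|^2+\rho^2g_{\max}^2.$$
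Summing over $M=\lceil2T^2g_{\max}^2\rceil$ steps gives (10). Finally, $\Gamma\le2d\sqrt{nT}$, and $\mathbb E\|z^q\|^2$ is polynomially bounded by (4) and (7). Hence $\mathbb EM$ is polynomial. ∎

## B Proof of Theorem 5

Fix $q$ and $\ell$, drop the superscript $q$, and take $\theta$ from (6). Fix a cluster $K$ and an orthonormal basis of $U_K^d$. In these coordinates, $\theta_j=F_j\vartheta$ for $j\in K$, where $\sum_{j\in K}F_j^\top F_j=I$.

Summing over the rounds of block $b$ with $j_t\in K$, define
$$G_b=\sum F_{j_t}^\top\Sigma_tF_{j_t},\qquad\zeta_b=\sum F_{j_t}^\top\xi_t.$$
Let $e_b$ minimize $\sum\|F_{j_t}e-(\mu_{j_t}-\theta_{j_t})\|^2_{\Sigma_t}$ over $e$. The normal equations and Pythagoras' theorem give
$$G_be_b=\sum F_{j_t}^\top\Sigma_t(\mu_{j_t}-\theta_{j_t}),\qquad\|e_b\|^2_{G_b}\le\sum\|\mu_{j_t}-\theta_{j_t}\|^2_{\Sigma_t}.$$
With $H_b=I/T+\sum_{a\le b}G_a$, the solution $\hat\vartheta_b$ of (7) satisfies
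$$\hat\vartheta_b-\vartheta=\underbrace{H_b^{-1}\sum_{a\le b}\zeta_a}_{u_b}+\underbrace{H_b^{-1}\sum_{a\le b}G_ae_a}_{u_b'}-\underbrace{H_b^{-1}\vartheta/T}_{u_b''}.$$

*Noise.* Let $Z=\sum_b(\|u_b\|^2_{G_b}+\|u_b-u_{b-1}\|^2_{H_{b-1}})$. Lemma 8 gives
$$Z\le4\sum_b\zeta_b^\top u_b-Z\le4\sum_b\max_u\big\{2\zeta_b^\top u-\|u\|^2_{G_b}-\|u-u_{b-1}/2\|^2_{H_{b-1}}\big\},$$
where the second step takes $u=u_b/2$. Blocks are fixed intervals of time, so Lemma 9 applies to each. The log-determinants telescope, giving $\mathbb EZ\le40\Lambda d\dim U_K$.

*Approximation.* By (3) and (6), $\sum_{t\le T}\|\mu_{j_t}-\theta_{j_t}\|^2_{\Sigma_t}\le\delta^2T/q$. By Lemma 8, the sum of $\|u_b'\|^2_{G_b}$ over blocks and clusters is at most $4\delta^2T/q$.

*Regularization.* Since $H_b^{-1}G_bH_b^{-1}\preceq H_{b-1}^{-1}-H_b^{-1}$, we have $\sum_b\|u_b''\|^2_{G_b}\le\|\vartheta\|^2/T$. Every user is served at least once, so (6) bounds the sum over clusters by $(2n+2\delta^2T)/T\le4$.

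Finally, $\hat\mu_{j,\mathcal I}-\mu_j=F_j(u_b+u_b'-u_b'')+(\theta_j-\mu_j)$. Summing the bounds for these four terms and using (5) proves (11). ∎

## C Proof of Theorem 1

We bound (a) the regret of one round, (b) the cost of exploration, (c) the error from data below the top level, and (d) the error from top-level blocks. We drop the superscript $q$ when the band is clear, and write $e_{j,\mathcal I}=\hat\mu_{j,\mathcal I}-\mu_j$.

**Step (a).** Fix $t$, $j=j_t$ and $\pi\in\mathcal P$. By (8), $z-B\mu_j=o+f$, where
$$o=\sum_{\mathcal I\text{ ripe, level }\ell_q}\Sigma_{j,\mathcal I}\,e_{j,\mathcal I},$$
$$f=\sum_{\mathcal I\text{ maximal ripe, level}<\ell_q}\Sigma_{j,\mathcal I}\,e_{j,\mathcal I}+\sum_{\tau\text{ recent},\ j_\tau=j}\xi_\tau-\Sigma^q(\pi)\mu_j-\frac{\mu_j}T.$$
The vector $x=x_i^q$ lies in the range of $\Sigma^q$. Therefore
$$|x^\top B^{-1}f|\le v_1\kappa_t\|x\|^2_{B^{-1}}+\frac{\|f\|^2_{B^{-1}}}{4v_1\kappa_t},\qquad|x^\top B^{-1}o|\le\frac{v_2}q\|x\|^2_{(\Sigma^q)^+}+\frac q{4v_2}\|B^{-1}o\|^2_{\Sigma^q}.$$
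Summing over bands shows that $x_i^\top\mu_j\le g_i(\pi)+\operatorname{err}(\pi)$ for every arm $i$, where
$$\operatorname{err}(\pi)=\sum_q\Big\{\frac{\|f\|^2_{B^{-1}}}{4v_1\kappa_t}+\frac q{4v_2}\|B^{-1}o\|^2_{\Sigma^q}\Big\}.$$

Let $\pi^*$ put mass $1-1/T$ on an optimal arm and spread the rest uniformly over all arms. The expected regret of playing $\pi$ is at most
$$\frac2T+\sum_i\pi_i^*x_i^\top\mu_j\le\frac2T+\langle\pi^*,g(\pi)\rangle+\operatorname{err}(\pi).$$
Averaging over the list in (10) and summing over rounds gives
$$\mathbb ER(T)\le3+\mathbb E\sum_t\big\{\langle\pi_t,g(\pi_t)\rangle+\operatorname{err}(\pi_t)\big\}.\tag{13}$$
From now on $B_t,f_t,o_t$ denote the values at $\pi_t$.

**Step (b).** The linear terms in (9) average to zero under $\pi_t$. By (3),
$$\langle\pi_t,g(\pi_t)\rangle\le\sum_q\big\{v_1\kappa_t\operatorname{tr}(B_t^{-1}\Sigma_t)+2v_2\big\}.$$
By (12), the traces for one user and one band sum to at most $2d\Lambda$. Also $\kappa_t\le m_{j_t}$, $\sum_jm_j\le2W$, and there are $O(\Lambda)$ bands. Hence
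$$\sum_t\langle\pi_t,g(\pi_t)\rangle\lesssim\Lambda^2v_1dW+\Lambda v_2T\lesssim\Lambda^4\Gamma.\tag{14}$$

**Step (c).** Fix a band. We bound the contributions of the four terms of $f_t$ to $\mathbb E\sum_t\kappa_t^{-1}\|f_t\|^2_{B_t^{-1}}$. Over the visits of one user in one window, $\sum1/\kappa_t\le\Lambda$.

For the first term, the matrices $\Sigma_{j,\mathcal I}$ involved sum to at most $B_t$. Cauchy–Schwarz gives
$$\Big\|\sum_{\mathcal I}\Sigma_{j,\mathcal I}e_{j,\mathcal I}\Big\|^2_{B_t^{-1}}\le\sum_{\mathcal I}\|e_{j,\mathcal I}\|^2_{\Sigma_{j,\mathcal I}}.$$
The parent of the $b$-th block of level $\ell<\ell_q$ is ripe by window $(b+3)2^\ell+1$. The block is therefore maximal ripe for at most $2^{\ell+1}$ windows, and the first term contributes at most $\Lambda\sum_{\ell<\ell_q}2^{\ell+1}\beta_{q,\ell}$.

For the second term, fix a user $j$, a window $w$ and an index $\kappa\le W$. Apply Lemma 9 on windows $w-1$ and $w$, with $u_0=0$ and with $H$ equal to the user's Gram matrix before those windows. Keep only the rounds of $j$ that lie in window $w-1$, or lie in window $w$ and have $\kappa_\tau<\kappa$. This selection is $\mathcal F_\tau$-measurable.

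The maximum in Lemma 9 is then $\|\zeta\|^2_{(H+G)^{-1}}$. If the $\kappa$-th visit occurs in round $t$, this dominates the squared $B_t^{-1}$-norm of the second term. Now sum over $j,w,\kappa$ with weights $1/\kappa$. Each window's log-determinant increment is counted for at most two values of $w$, so the contribution is at most $20\Lambda^2dn$.

For the last two terms, $\|\Sigma_t\mu_j\|^2_{B_t^{-1}}\le\operatorname{tr}(B_t^{-1}\Sigma_t)$ and $\|\mu_j/T\|^2_{B_t^{-1}}\le1/T$. They contribute at most $2\Lambda dn+1$.

If $\ell_q\ge1$, then $2^{\ell_q}\le sq/d\le2s$. If $\ell_q=0$, the first term is absent. In either case, Theorem 5 and $\delta T\lesssim\Lambda\Gamma$ give
$$\mathbb E\sum_t\frac{\|f_t\|^2_{B_t^{-1}}}{\kappa_t}\lesssim\Lambda^3dks+\Lambda^5dn+\frac{\Lambda\delta^2Ts}d\lesssim\frac{\Lambda^5\Gamma^2}{dW}.\tag{15}$$

**Step (d).** Fix a band and a user $j$, and consider only that user's rounds. Put $e_\tau=e_{j,\mathcal I}$ if $\tau$ lies in a complete block $\mathcal I$ of level $\ell_q$, and $e_\tau=0$ otherwise. If $t$ lies in the $b$-th block of this level, the ripe ones are blocks $1,\dots,b-2$. Hence
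$$o_t=\sum_{\tau\le t}\Sigma_\tau e_\tau-\sum_{\tau\le t}\Sigma_\tau e_\tau\,\mathbf 1\{\tau\text{ is in block }b-1\text{ or }b\}.$$
Apply the second claim of Lemma 8 to the first sum, and separately for each $b$ to the second. The lemma is deterministic, so the dependence of $e_\tau$ on later data is harmless. We obtain
$$\sum_t\|B_t^{-1}o_t\|^2_{\Sigma_t}\le2(4+8)\sum_\tau\|e_\tau\|^2_{\Sigma_\tau}.$$
Sum over users, and use Theorem 5 with $q<2d$ and $2^{\ell_q}>sq/(2d)$:
$$q\,\mathbb E\sum_t\|B_t^{-1}o_t\|^2_{\Sigma_t}\le24q\beta_{q,\ell_q}\lesssim\Lambda^2d^2k+\frac{\Lambda^3d^2n}s+\delta^2T\lesssim\frac{\Lambda^3\Gamma^2}T.\tag{16}$$

By (15), (16) and the choice of $v_1,v_2$, each band contributes $O(\Lambda^3\Gamma)$ to $\mathbb E\sum_t\operatorname{err}(\pi_t)$. Together with (13) and (14), this proves the theorem. ∎

*Remark.* A centralized learner avoids the additive term. Use one cluster, with $D=V$ and $S=\emptyset$ in Lemma 7, and blocks of one round. Appendix B then bounds the error in band $q$ by $O(\Lambda dk+\delta^2T/q)$. Omitting the unobserved $y_t^q$ from (7) changes the estimate by a vector whose expected squared $\Sigma_t^q$-norm is at most $5\,\mathbb E\operatorname{tr}(H_t^{-1}G_t)$, so the order is unchanged. Using this estimate in (9), with $v_1=0$ and $v_2=\Phi/T$, steps (a) and (b) give $R^*_{\rm cen}\lesssim\Lambda^3\Phi$.

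## D Proof of Theorem 2

We use the standard hypercube construction (Lattimore and Szepesvári, 2020, Chapter 24) with a Gaussian prior. In an *active* round the arms are $\{\pm d^{-1/2}\}^d$, repeated if $N>2^d$. In other rounds all contexts are zero. Let $\mathcal A$ be the set of active rounds.

A system of *views* consists of sets $\mathcal V_t\subseteq\mathcal A\cap[1,t)$, for $t\in\mathcal A$, with two properties. First, $\mathcal V_\tau\subseteq\mathcal V_t$ whenever $\tau\in\mathcal V_t$. Second, $a(t)$ is determined by the rewards in $\mathcal V_t$, the algorithm's random bits and the inactive rewards. For any algorithm, all earlier active rounds form a view. For a local algorithm, we may take those linked to $t$ by an increasing chain of rounds whose consecutive users are equal or adjacent.

**Lemma 11.** *Let $\phi_j$ be vectors such that, for all $t\in\mathcal A$,*
$$1\le\|\phi_{j_t}\|\le2,\qquad\sum_{\tau\in\mathcal V_t}\phi_{j_\tau}\phi_{j_\tau}^\top\preceq hI.$$
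*Let $\mu_j=\gamma\Theta^\top\phi_j/\sqrt d$, where $\Theta$ has independent standard normal entries and $0<\gamma\le d/(2\sqrt h)$. Any class that contains $\mu$ with probability at least $1-10^{-4}$ contains a parameter with $\mathbb ER(T)\ge\gamma|\mathcal A|/10$.*

*Proof.* Fix $t\in\mathcal A$. Put $u=\phi_{j_t}/\|\phi_{j_t}\|$ and $Z=\Theta^\top u\sim N(0,I_d)$. Each coordinate $l$ in which the chosen arm and $Z$ have opposite signs costs at least $2\gamma|Z_l|/d$.

Reflecting column $l$ of $\Theta$ in $u^\perp$ preserves the prior and reverses the sign of $Z_l$. It changes every arm's mean reward in an active round $\tau$ by $2\gamma|Z_l||u^\top\phi_{j_\tau}|/d$ in absolute value. By the chain rule, the Kullback–Leibler divergence between the two laws of the view is at most $2\gamma^2Z_l^2h/d^2\le Z_l^2/2$. When $|Z_l|\le1$, Pinsker's inequality shows that the two probabilities of a wrong sign sum to at least $1/2$.

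The Bayes regret of the round is therefore at least $\frac\gamma2\mathbb E[|Z_1|\mathbf 1\{|Z_1|\le1\}]\ge0.15\gamma$. The regret is at most $2\|\mu_{j_t}\|$, and $\mathbb E\|\mu_{j_t}\|^2\le4\gamma^2$. By Cauchy–Schwarz, parameters outside the class contribute at most $0.04\gamma$. Sum over $\mathcal A$. ∎

To check membership we use the following fact. If $Y$ is a positive semi-definite quadratic form in standard normal variables with mean at most one, Jensen's inequality gives $\mathbb Ee^{Y/4}\le\sqrt2$. Thus
$$\mathbb P(Y>x)\le\sqrt2\,e^{-x/4}.\tag{17}$$

**Lemma 12.** *If $f$ lies in the span of the first $k$ eigenvectors of $A$, then $\|Af\|_\infty\le60\Lambda\lambda_k\|f\|_\infty$.*

*Proof.* We may assume $\|f\|_\infty=1$ and $\lambda_k>0$. Fix $j$, and put $u(x)=(e^{-xA}f)_j$ and $m=\lceil\Lambda\rceil\ge2$. For $x\ge0$ we have $|u(x)|\le1$ and $|u^{(m)}(x)|\le\omega_j^{-1/2}\lambda_k^m\le e^\Lambda\lambda_k^m$.

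Let $\tau=m/(e^2\lambda_k)$. On $[0,\tau]$, the Taylor polynomial of $u$ of degree $m-1$ has error at most $e^\Lambda(e\lambda_k\tau/m)^m\le1$, so it is bounded by $2$. Markov's polynomial inequality states that a polynomial of degree at most $m$, bounded by $c$ on $[0,\tau]$, has derivative bounded by $2m^2c/\tau$ there. Hence $|(Af)_j|=|u'(0)|\le4e^2m\lambda_k\le60\Lambda\lambda_k$. ∎

For a probability vector $w$ on $V$, *schedule $w$* repeats the following window. First, each user $j$ receives $\lfloor w_j(W-n)\rfloor$ active rounds. The remaining rounds are inactive and serve every user. This schedule is steady, and each window has at least $W-2n\ge W/2$ active rounds.

**Part (a).** Fix any $k\le n$. By the theorem of Kiefer and Wolfowitz (1960), the span of the first $k$ eigenvectors has a basis matrix with rows $\phi_j\in\mathbb R^k$, and there is a probability vector $w$, such that
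$$\sum_jw_j\phi_j\phi_j^\top=I/k,\qquad\|\phi_j\|\le1,\ \text{ with equality if }w_j>0.$$
Use schedule $w$ and $h=T/k$. By (17), $\max_j\|\mu_j\|\lesssim\gamma\sqrt\Lambda$ with probability at least $1-10^{-4}$. Applying Lemma 12 to $\mu u$ for unit vectors $u$ then gives $\max_j\|(A\mu)_j\|\lesssim\gamma\Lambda^{3/2}\lambda_k$.

Take $\gamma$ to be a small constant times $\Lambda^{-3/2}\min\{1,d\sqrt{k/T},1/\lambda_k\}$. Lemma 11 yields
$$R^*_{\rm cen}\gtrsim\Lambda^{-3/2}\min\{T,\ d\sqrt{kT},\ T/\lambda_k\}.$$
Choose the largest $k$ with $d\sqrt{kT}\le T/\lambda_k$, noting that $k=1$ qualifies. Then $T/\lambda_{k+1}\le d\sqrt{(k+1)T}$, so $\Phi\le3d\sqrt{kT}$. This proves (a).

In the remaining parts, take $\phi_j=1$ and $\gamma=\min\{1/100,d/(2\sqrt h)\}$, where $h$ bounds the size of every view. Users are then identical, and $\mathbb P(\|\mu_j\|>1)\le\gamma^2\le10^{-4}$. Lemma 11 gives regret
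$$\gtrsim|\mathcal A|\min\{1,d/\sqrt h\}.\tag{18}$$

**Part (b).** Let $w$ be uniform on a maximum independent set. Use schedule $w$, making all rounds after the first window inactive. No neighbor of an active user is served before the active rounds end. Hence (18) applies with $h=W/\alpha$ and $|\mathcal A|\ge W/2$.

**Part (c).** Properly color the cycle with three colors. In each window, serve the colors in order and give every user $\lfloor W/n\rfloor$ active rounds. Give any remaining rounds, inactive, to the last user served. Information moves at most three edges per window. Hence (18) applies with $h=(6s+1)sW/n$ and $|\mathcal A|\ge T/2$.

**Part (d).** Use the schedule of part (b), now with active rounds in every window. The memories of users outside the independent set never change. Each view thus contains only the served user's own rounds, and (18) applies with $h=T/\alpha$ and $|\mathcal A|\ge T/2$.

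**Part (e).** Choose $s$ arcs of $\lfloor n/(2s)\rfloor\ge8s$ users, separated by gaps at least as long. In window $i$, distribute the active rounds as in part (b) over an independent set of at least $n/(8s)$ users in arc $i$. Then serve all users inactively, in color order. Information moves at most $4s$ edges in total, so it never passes between arcs. Hence (18) applies with $h=8T/n$ and $|\mathcal A|\ge T/2$. ∎

## E Proof of Theorem 4

Fix the announced caps. Put $p_j=m_j/\sum_im_i$ and $P=\operatorname{diag}(p)$. Let $\delta_k^2$ be the minimum of $\sum_ic_i$ over $c\ge0$ and orthogonal projections $\Pi$ of rank at most $k$, subject to
$$Q:=\sum_ic_iQ_i\succeq P^{1/2}(I-\Pi)P^{1/2}.$$
In particular, $\delta_k=0$ for $k\ge n$. Put $\Phi'=\min_{k\ge1}\{d\sqrt{kT}+T\delta_k\}$.

**Upper bound.** Take the minimizing $k$ and its matrix $Q$. Then $\operatorname{tr}(\mu^\top Q\mu)\le\delta_k^2$ on $\mathcal M'$, and $P^{-1/2}QP^{-1/2}$ has at most $k$ eigenvalues below one.

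Use singleton clusters if $2^\ell<8\log_2n$, and Lemma 6 otherwise. Let $E_D$ be the span of the eigenvectors of $P_D^{-1}Q_D$ with eigenvalue below one. Let $U_K$ be the restriction to $K$ of $E_D+\operatorname{range}(Q_D^+Q_{DS})$. The matrix $Q$ has no nonzero entries between different domains of one phase, so interlacing gives (5) as before.

For one phase, put $f_D=\mu_D+Q_D^+Q_{DS}\mu_S$ on each domain, and $f=0$ elsewhere. Since $Q\succeq0$, the range of $Q_{DS}$ lies in that of $Q_D$, so $Q_Df_D=(Q\mu)_D$. Therefore
$$\sum_D\operatorname{tr}(f_D^\top Q_Df_D)=\operatorname{tr}(f^\top Qf)=\operatorname{tr}(f^\top Q\mu).$$
By Cauchy–Schwarz, this is at most $\operatorname{tr}(\mu^\top Q\mu)\le\delta_k^2$.

The component of $f_D$ orthogonal to $E_D$ in $\ell^2(p)$ has squared norm at most $\operatorname{tr}(f_D^\top Q_Df_D)$. Subtracting this component from $\mu_D$ and restricting to $K$ defines $\theta$, with
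$$\sum_jp_j\|\mu_j-\theta_j\|^2\le(1+\log_2n)\delta_k^2.$$
User $j$ is served at most $2Tp_j$ times. Hence (6) holds with $\delta\lesssim\sqrt\Lambda\,\delta_k$, where we again take $\theta=0$ if the bound exceeds one. Appendices B and C use the class only through (5), (6) and $\|\mu_j\|\le1$. They give a local algorithm with regret $O(\Lambda^4(\Phi'+d\sqrt{nW}))$.

**Lower bound.** We claim that, for every $k\ge1$,
$$R^*_{\rm cen}\gtrsim\Lambda^{-1/2}\min\{d\sqrt{kT},\,T\delta_{2k}\}.\tag{19}$$
We obtain a Gaussian prior by duality, as in Juditsky and Nemirovski (2018). Assume $\delta_{2k}>0$, and let
$$\mathcal X=\{X\succeq0:\operatorname{tr}(Q_iX)\le1\text{ for all }i\}.$$
This set is compact and has nonempty interior. By semidefinite duality, every projection $\Pi$ of rank at most $2k$ satisfies
$$\max_{X\in\mathcal X}\operatorname{tr}\{(I-\Pi)P^{1/2}XP^{1/2}\}\ge\delta_{2k}^2.$$
If $0\preceq H\preceq I$ and $\operatorname{tr}H\le k$, the projection $\Pi$ on the eigenvalues of $H$ that are at least $1/2$ has rank at most $2k$, and $I-H\succeq(I-\Pi)/2$. The minimax theorem over $H$ and $X$ now yields $X\in\mathcal X$ for which the eigenvalues of $P^{1/2}XP^{1/2}$ beyond the largest $k$ sum to at least $\delta_{2k}^2/2$.

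Lower the largest $k$ eigenvalues to the $k$-th. This keeps $X$ in $\mathcal X$. Writing $X_{jj'}=\psi_j^\top\psi_{j'}$, we get
$$\sigma^2:=\sum_jp_j\|\psi_j\|^2\ge\frac{\delta_{2k}^2}2,\qquad\sum_jp_j\psi_j\psi_j^\top\preceq\frac{\sigma^2}kI.$$
Users with $\|\psi_j\|<\sigma/2$ account for at most a quarter of $\sigma^2$. Also $p_j\ge1/(2W)$ gives $\|\psi_j\|\le\sigma\sqrt{2W}$. Hence, for some $a\ge\sigma/2$, the set $Y=\{j:a\le\|\psi_j\|<2a\}$ satisfies $a^2p(Y)\gtrsim\sigma^2/\Lambda$.

Apply Lemma 11 with $\phi_j=\psi_j/a$, schedule $w=p(\cdot\mid Y)$, and $h$ a large constant times $\Lambda T/k$. This schedule announces its own caps, which is allowed because $R^*_{\rm cen}$ is a worst case over caps. We have $\mathbb E\operatorname{tr}(\mu^\top Q_i\mu)\le(\gamma/a)^2$. By (17), the membership condition holds when $\gamma$ is at most a small constant times $a/\sqrt\Lambda$. This proves (19).

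**Conclusion.** Let $k\ge1$ be the smallest integer with $T\delta_{2k}\le d\sqrt{kT}$, so that $\Phi'\le3d\sqrt{kT}$. If $k\ge2$, apply (19) with $k-1$. If $k=1$, apply (18) with all rounds active and $h=T$. In both cases,
$$R^*_{\rm cen}\gtrsim\Lambda^{-1/2}\min\{T,\Phi'\}.$$
The caps were arbitrary, so the upper bound of Corollary 3 follows. Its lower bounds use only parts (b) and (c) of Theorem 2, whose instances have identical users and hence lie in $\mathcal M'$. ∎
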